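\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\SMN}{\mathrm{SMN}}
\newcommand{\GMN}{\mathrm{GMN}}
\newcommand{\AMN}{\mathrm{AMN}}
\newcommand{\STD}{\mathrm{STD}_{min}}
\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}

\title{The Complete Hierarchy of Saturating Matching Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simon and Telle arranged eight parameters from machine teaching in a
hierarchy, whose deepest relation is $\AMN' \le \GMN'$. We strengthen
this relation in two ways: every concept class satisfies
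$\AMN \le \GMN$ and $\STD \le \GMN'$. The resulting hierarchy is
complete, in the sense that no further inequality between two of the
parameters holds for all classes. We also solve the open problem of
Simon and Telle. The greedy matching number is not sub-additive, and
sub-additivity can fail by an arbitrarily large amount.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A teacher who wants to communicate the concepts of a class $C$ by means
of labeled examples has to give each concept a consistent sample of its
own. Such an assignment is a $C$-saturating matching. Teaching models
differ in what else they demand of it: nothing~\cite{ST2024}, that it be
built greedily~\cite{FGHHT2024}, that its samples form an antichain, or
that it result from deleting examples step by step~\cite{MSSZ2022}. The
corresponding cost parameters are $\SMN$, $\GMN$, $\AMN$ and $\STD$.

Simon and Telle~\cite{ST2025} compared these four parameters with three
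counting parameters, $\SMN'$, $\AMN'$ and $\GMN'$, and with
$\min\{\VCD,\RTD\}$. The central step in their hierarchy is the
inequality $\AMN'(C) \le \GMN'(C)$~\cite[Theorem~4.5]{ST2025}, which
rests on an isoperimetric theorem from~\cite{HKST2024}. Without using
that theorem, we prove the middle inequality of the first chain and the
last inequality of the second chain in
\[
\AMN' \le \AMN \le \GMN \le \GMN' \quad\mbox{and}\quad
\AMN' \le \AMN \le \STD \le \GMN' \enspace .
\]
The second result also sharpens the bound $\STD \le \min\{\VCD,\RTD\}$
of Mansouri, Simon, Singla and Zilles~\cite{MSSZ2022}. The hierarchy
in~\cite{ST2025} leaves six pairs of parameters unrelated. The two chains
order four of these pairs, and we show that the other two are
incomparable. In addition, we answer in the negative the question,
raised at the end of~\cite{ST2025}, whether $\GMN$ is sub-additive.

\section{Preliminaries} \label{sec:preliminaries}

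A \emph{concept class} $C$ is a set of functions from a finite domain $X$
to $\{0,1\}$. A \emph{sample} is a set $S$ of labeled examples
$(x,b) \in X \times \{0,1\}$ with pairwise distinct instances $x$. These
instances form the \emph{support} of $S$. A function $c$ and a sample $S$
are \emph{consistent} if $c(x)=b$ for all $(x,b) \in S$. The consistent
sample with support $X$ is the \emph{full sample} of $c$. For $A \seq C$,
a sample is \emph{$A$-realizable} if it is consistent with a member
of $A$. We write $R_d(A)$ and $R_{<d}(A)$ for the sets of $A$-realizable
samples of size $d$ and of size less than $d$. We set $n = |X|$,
$[k] = \{1,\ldots,k\}$ and $\Phi_d(n) = \sum_{i=0}^d \binom{n}{i}$, and
$\log$ has base $2$.

A \emph{$C$-saturating matching}, or briefly a matching, is an injective
map $M$ that sends each $c \in C$ to a sample consistent with $c$. Its
\emph{cost} is $\max_c |M(c)|$. It is \emph{$d$-uniform} if all its
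samples have size $d$, in which case they form an antichain. It is
\emph{greedy} if, for each $c \in C$, every sample that is consistent
with $c$ and smaller than $M(c)$ belongs to $M(C)$. The parameters are
defined as in~\cite{ST2025}.
\begin{description}
\item[SMN, AMN:] $\SMN(C)$ is the minimum cost of a matching. $\AMN(C)$
is the minimum cost of a matching whose samples form an antichain under
inclusion.
\item[SMN$'$, AMN$'$:] $\SMN'(C)$ is the least $d$ for which there are
$|C|$ distinct $C$-realizable samples of size at most $d$. For
$\AMN'(C)$, these samples must also form an antichain.
\item[GMN, GMN$'$:] $\GMN(C)$ is the maximum cost of a greedy matching.
$\GMN'(C)$ is the least $d$ with $\Phi_d(n) \ge |C|$.
\item[STD$_{min}$:] A \emph{subset teaching sequence} consists of
matchings $M_0,M_1,\ldots$ such that $M_0$ assigns the full samples,
$M_{k+1}(c) \seq M_k(c)$, and $M_{k+1}(c) \not\seq M_k(c')$ whenever
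$c' \neq c$. Such a sequence is eventually constant, and $\STD(C)$ is the
minimum possible cost of its final matching.
\item[VCD, RTD:] These are the VC-dimension and the recursive teaching
dimension. We need only what the next remark says about them.
\end{description}
Exchanging the two labels of an instance affects none of the parameters.

\begin{remark}[{\cite[Sections 3 and 8]{ST2025}}] \label{rem:known}
Every concept class satisfies $\SMN' \le \SMN \le \AMN$,
$\SMN' \le \AMN' \le \AMN \le \STD$ and
$\GMN \le \GMN' \le \min\{\VCD,\RTD\}$. The last inequality is strict
for some classes.
\end{remark}

We will verify the condition of Hall's theorem~\cite{H1935} by the
following standard count.

\begin{remark} \label{rem:hall}
Suppose that each left vertex of a finite bipartite graph distributes
one unit of mass among its neighbors, and that no right vertex receives
more than $\alpha$. Then every set $V$ of left vertices has at least
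$|V|/\alpha$ neighbors. In particular, if $\alpha \le 1$, the left
vertices can be matched with distinct neighbors.
\end{remark}

Our lower bounds on $\GMN$ use the following notion. Given a family $F$
of samples, call $c \in C$ an \emph{admissible partner} of $S \in F$ if
$c$ is consistent with $S$ and $F$ contains all samples of size less
than $|S|$ that are consistent with $c$.

\begin{remark} \label{rem:greedy}
Let $c_0 \in C$, and let $F$ contain all samples of size at most $d$ that
are consistent with $c_0$. If the samples in $F$ can be given distinct
admissible partners in $C \sm \{c_0\}$, then $\GMN(C) > d$.
\end{remark}

\begin{proof}
Assign each sample in $F$ to its partner. Then let the remaining
concepts, one after another, take a smallest unassigned consistent
sample. There always is one, because a full sample fits only one concept.
The resulting matching is greedy, and the sample of $c_0$ lies
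outside $F$.
\end{proof}

Sections~\ref{sec:amn-gmn} and~\ref{sec:std} contain the two new
inequalities. Section~\ref{sec:additivity} refutes the sub-additivity
of $\GMN$. In Section~\ref{sec:complete}, we conclude that
Fig.~\ref{fig:hierarchy} shows all valid $\le$-relations between the
eight parameters.

\begin{figure}[hbt]
\begin{center}
\begin{tikzpicture}
\tikzset{every node/.style={draw,rectangle}}
\node (top) at (0,5.5) {$\min\{\VCD,\RTD\}$};
\node (gp) at (0,4.4) {$\GMN'$};
\node (g) at (-1.6,3.3) {$\GMN$};
\node (std) at (1.6,3.3) {$\STD$};
\node (a) at (0,2.2) {$\AMN$};
\node (s) at (-1.6,1.1) {$\SMN$};
\node (ap) at (1.6,1.1) {$\AMN'$};
\node (sp) at (0,0) {$\SMN'$};
\draw[->] (sp) to (s);
\draw[->] (sp) to (ap);
\draw[->] (s) to (a);
\draw[->] (ap) to (a);
\draw[->,ultra thick] (a) to (g);
\draw[->] (a) to (std);
\draw[->] (g) to (gp);
\draw[->,ultra thick] (std) to (gp);
\draw[->] (gp) to (top);
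\end{tikzpicture}
\end{center}
\caption{The complete hierarchy. An arc from $Y$ to $Z$ means that
$Y(C) \le Z(C)$ for all $C$ and $Y(C) < Z(C)$ for some $C$. The bold arcs
are new.} \label{fig:hierarchy}
\end{figure}

\section{Bounding AMN by GMN} \label{sec:amn-gmn}

The idea of this section is to turn an obstruction to a $d$-uniform
matching into a greedy matching of cost greater than $d$. We begin with
an estimate for binomial coefficients.

\begin{lemma} \label{lem:binomial}
If $1 \le d \le n$ and $2^d\binom{n}{d} < 2^n$, then $n \ge d+2$ and
$\Phi_{d-1}(n) \le \frac12\binom{n}{d}$.
\end{lemma}

\begin{proof}
The hypothesis fails for $n=d$ and for $n=d+1$, which gives the first
assertion. The numbers $a_j = \binom{4j-3}{j}$ satisfy $a_1=1$ and
\[
\frac{a_{j+1}}{a_j} = \frac43 \cdot \frac{4j-1}{3j-1} \cdot
\frac{(4j+1)(4j-2)}{(j+1)(3j-2)} \ge \frac43\cdot\frac43\cdot\frac92 = 8
\enspace .
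\]
The bound on the last factor amounts to $(5j-7)(j-2) \ge 0$, which holds
for all integers $j$. Hence $a_d \ge 8^{d-1}$, so that
$f(\nu) = 2^{d-\nu}\binom{\nu}{d}$ is at least $1$ for $\nu=d$ and for
$\nu=4d-3$. Since $f(\nu+1)/f(\nu)$ decreases with $\nu$, the same is
true in between. Therefore $n \ge 4d-2$. The ratio
$\binom{n}{j-1}/\binom{n}{j} = j/(n-j+1)$ is then at most $d/(3d-1)$
for $j=d$ and at most $(d-1)/(3d)$ for $j<d$. Summing a geometric series,
we obtain
\[
\frac{\Phi_{d-1}(n)}{\binom{n}{d}} \le \frac{d}{3d-1}\cdot\frac{3d}{2d+1}
= \frac{3d^2}{6d^2+d-1} \le \frac12 \enspace . \qedhere
\]
\end{proof}

\begin{theorem} \label{th:amn-gmn}
Every concept class $C$ has a $d$-uniform matching for $d = \GMN(C)$.
In particular, $\AMN(C) \le \GMN(C)$.
\end{theorem}

\begin{proof}
The case $d=0$ is trivial, so let $1 \le d \le n$. Each concept is
consistent with $\binom{n}{d}$ samples of size $d$, and each of these
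samples with at most $2^{n-d}$ concepts. If $2^d\binom{n}{d} \ge 2^n$,
then Remark~\ref{rem:hall}, applied to the even distribution, yields the
matching. (This is the argument used for the powerset
in~\cite{MSSZ2022}.) We may thus assume that Lemma~\ref{lem:binomial}
applies.

Suppose that there is no $d$-uniform matching. By Hall's theorem, some
$A \seq C$ satisfies $|R_d(A)| < |A|$. Choose $A$ minimal and fix
$c_0 \in A$. By minimality, $A \sm \{c_0\}$ can be matched into $R_d(A)$,
and this matching must exhaust $R_d(A)$. Its inverse is a bijection
\[
\psi : R_d(A) \to A \sm \{c_0\}
\]
such that $\psi(S)$ is consistent with $S$. After exchanging labels, we
may assume that $c_0$ is the all-zeros concept. Call a sample
\emph{negative} if it is consistent with $c_0$.

\begin{description}
\item[Claim 1:] For each negative sample $S$ of size less than $d$, there
are at least three instances $x$ for which $S \cup \{(x,1)\}$ is
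$A$-realizable.
\item[Proof of Claim 1:] The sample $S$ has at least $n-d+1 \ge 3$
negative supersets of size $d$. The $\psi$-image of any of them is
consistent with $S$ and takes the value $1$ somewhere. Hence $S$ also has
a superset in $R_d(A)$ that is not negative. The $\psi$-images of these
four supersets, together with $c_0$, are five concepts in $A$ that are
consistent with $S$. Five distinct concepts cannot all vanish outside a
common set of two instances.
\item[Claim 2:] There is an injective map $\iota : R_{<d}(A) \to R_d(A)$
such that $\iota(S)$ always contains $S$ and is never negative.
\item[Proof of Claim 2:] Place one unit of mass on each sample in
$R_{<d}(A)$, and move it to supersets in two rounds. In the first round,
each negative sample $S$ sends $1/3$ to each of three samples
$S \cup \{(x,1)\}$ from Claim~1. A recipient determines its sender. Thus
the negative samples now hold no mass, the other samples of size less
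than $d$ hold at most $4/3$ each, and those of size $d$ hold at most
$1/3$ each.

In the second round, each non-negative sample in $R_j(A)$ with $j<d$
chooses a consistent concept from $A$. It spreads its mass evenly over
its $\binom{n-j}{d-j}$ supersets of size $d$ that are consistent with
this concept. In the end, a sample of size $d$ holds at most
\[
\frac13 + \frac43\sum_{j=0}^{d-1}\frac{\binom{d}{j}}{\binom{n-j}{d-j}}
= \frac13 + \frac43\cdot\frac{\Phi_{d-1}(n)}{\binom{n}{d}} \le 1
\enspace .
\]
Now apply Remark~\ref{rem:hall}.
\end{description}
Let $F$ consist of $R_{<d}(A)$ and the negative samples of size $d$.
Extend $\iota$ to $F$ by the identity on the latter samples. The
extension is still injective. The concepts $\psi(\iota(S))$, $S \in F$,
are therefore distinct admissible partners in $A \sm \{c_0\}$.
Remark~\ref{rem:greedy} gives $\GMN(C) > d$, a contradiction.
\end{proof}

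\section{Bounding STD$_{min}$ by GMN$'$} \label{sec:std}

Call a matching \emph{reachable} if it occurs in a subset teaching
sequence. The samples of each term of such a sequence form an antichain.
Hence the condition $M_{k+1}(c) \not\seq M_k(c')$ needs to be checked
only for the samples that change, and a finite sequence can be completed
by repeating its last term. In particular, $\STD(C)$ is at most the cost
of any reachable matching. In this section, we allow the empty class,
whose empty matching is reachable and $d$-uniform for every $d$.

As in the usual proof of Sauer's lemma, and as in~\cite{HKST2024}, we
split the class along one instance. The additional difficulty here is
that the parts obstruct each other while they delete examples. Fix
$x \in X$ and set
\[
X' = X \sm \{x\} \quad\mbox{and}\quad C^b = \{c \in C : c(x)=b\}
\enspace .
\]
Two concepts in $C$ are \emph{twins} if they differ only on $x$. A
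subclass that contains no pair of twins is regarded, by restriction, as a
class over $X'$.

\begin{lemma} \label{lem:gluing}
Let $1 \le d < n$. Let $C$ be partitioned into $K \seq C^0$, $L \seq C^1$
and $D$, where $K$ contains one member of each pair of twins. Let
$M_K,M_L,M_D$ be reachable matchings for these three classes over $X'$
such that
\begin{enumerate}
\item $M_L$ is $(d-1)$-uniform and $M_D$ is $d$-uniform;
\item $M_K$ is $(d-1)$-uniform, or it is $d$-uniform and shares no sample
with $M_D$.
\end{enumerate}
For each concept $c$ whose sample has size $d-1$, add the example
$(x,c(x))$. The result is a reachable $d$-uniform matching for $C$.
\end{lemma}

\begin{proof}
By assumption, no sample of $M_D$ is contained in a sample of $M_K$ or
$M_L$. Starting from the full samples, we proceed in six phases.
\begin{enumerate}
\item The concepts in $D \cap C^0$ delete $(x,0)$. This is legal because
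they have no twins.
\item The concepts in $K$ follow their sequence to $M_K$ while retaining
$(x,0)$. This is legal because no concept outside $K$ still holds
$(x,0)$.
\item The concepts $c \in D \cap C^1$ delete $(x,1)$. The new sample
of $c$ contains $M_D(c)$, so it lies in no current sample of $K$. It lies
in no other current sample of $L \cup D$, because $L \cup D$ contains no
pair of twins.
\item The concepts in $L$ follow their sequence to $M_L$ while retaining
$(x,1)$, which no concept outside $L$ still holds.
\item The concepts $c \in D$ follow their sequence to $M_D$. Each
intermediate sample of $c$ contains $M_D(c)$, so it lies in no current
sample of $K \cup L$.
\item If $M_K$ is $d$-uniform, the concepts in $K$ delete $(x,0)$. This
is legal because, for $c \in K$, the part over $X'$ of every other
current sample has size at most $d$ and differs from $M_K(c)$. \qedhere
\end{enumerate}
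\end{proof}

A first application shows that the supports can be prescribed.

\begin{lemma} \label{lem:supports}
Let $\mathcal U$ be a family of $|C|$ distinct $d$-subsets of $X$. Then
$C$ has a reachable matching whose supports are the members
of $\mathcal U$.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $|C| \le 1$ is trivial, and otherwise
$1 \le d < n$. Name the labels of $x$ so that $|C^0| \le |C|/2$, and set
$K = C^0$. At least half of the sets in $\mathcal U$ contain $x$, or at
least half of them avoid it. We can therefore reserve for $K$ a family
of $|K|$ sets of one kind. Reserve the remaining sets for $L$ if they
contain $x$ and for $D$ if they do not, and split $C^1$ into parts $L$
and $D$ of the corresponding sizes. Remove $x$ from all sets, apply the
induction hypothesis to $K$, $L$ and $D$, and use
Lemma~\ref{lem:gluing}.
\end{proof}

This handles classes with up to $\binom{n}{d}$ concepts. To get
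to $\Phi_d(n)$, we strengthen the induction hypothesis by forbidding some
samples. A \emph{$d$-system} over $X$ is a family of samples of size $d$
with pairwise distinct supports. It \emph{blocks} a function if it
contains all samples of size $d$ consistent with that function. A
$d$-system with fewer than $\binom{n}{d}$ members blocks nothing. For
$1 \le d \le n$, a $d$-system blocks at most one function.

\begin{theorem} \label{th:avoid}
Let $0 \le d \le n$, and let $F$ be a $d$-system that blocks no concept
in $C$. If $|C|+|F| \le \Phi_d(n)$, then $C$ has a reachable $d$-uniform
matching that uses no sample from $F$.
\end{theorem}

\begin{proof}
We use induction on $n$. For $d=n$, take the full samples. For $d=0$,
either $C$ is empty, or $|C|=1$ and $F$ is empty, and both cases are
trivial. Let $1 \le d < n$. Let $F_*$ consist of the samples in $F$ whose
support avoids $x$. For $b=0,1$, set
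\[
F_b = \{S \sm \{(x,b)\} : (x,b) \in S \in F\} \quad\mbox{and}\quad
r_b = \Phi_{d-1}(n-1) - |F_b| \enspace .
\]
Then $F_*$ is a $d$-system and $F_0,F_1$ are $(d-1)$-systems over $X'$,
with $|F_0|+|F_1| \le \binom{n-1}{d-1}$. We say that one of them blocks
$c \in C$ if it blocks the restriction of $c$ to $X'$. The identities
\[
\Phi_d(n) = \Phi_d(n-1)+\Phi_{d-1}(n-1) = \binom{n-1}{d}+2\Phi_{d-1}(n-1)
\]
imply that
\begin{align}
|C|+|F_*| &\le \Phi_d(n-1)+r_b \qquad (b=0,1) \enspace , \label{eq:one} \\
|C|+|F_*| &\le \binom{n-1}{d}+r_0+r_1 \enspace . \label{eq:two}
\end{align}

\begin{description}
\item[Claim:] If $r_b \ge 1$, then $F_b$ blocks at most one concept
in $C^b$. If $r_b=0$, it blocks all of them.
\item[Proof of the Claim:] For $d \ge 2$, we have
$r_b \ge \Phi_{d-2}(n-1) \ge 1$, and $F_b$ blocks at most one function.
For $d=1$, either $F_b = \emptyset$ and $r_b=1$, or $F_b = \{\emptyset\}$
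and $r_b=0$.

\item[Case 1:] $|C^0| > r_0$ and $|C^1| > r_1$.

By the claim, there is a set $L \seq C^1$ of $r_1$ concepts not blocked
by $F_1$. The induction hypothesis gives a reachable $(d-1)$-uniform
matching $M_L$ that avoids $F_1$. Set $K = C^0$ and $D = C^1 \sm L$.
By~(\ref{eq:two}),
\[
|D|+|F_*| = |C|+|F_*|-|C^0|-r_1 < \binom{n-1}{d} \enspace .
\]
Lemma~\ref{lem:supports} thus gives a reachable $d$-uniform matching
$M_D$ whose supports are distinct and do not occur in $F_*$. The
$d$-system $F' = F_* \cup M_D(D)$ has fewer than $\binom{n-1}{d}$
members, so it blocks nothing. By~(\ref{eq:one}),
\[
|K|+|F'| = |C|+|F_*|-r_1 \le \Phi_d(n-1) \enspace .
\]
The induction hypothesis therefore gives a reachable $d$-uniform matching
$M_K$ that avoids $F'$. Lemma~\ref{lem:gluing} combines the three
matchings into one that avoids $F$.

\item[Case 2:] $|C^b| \le r_b$ for some $b$.

Name the labels of $x$ so that $r_0 \ge r_1$ and, if $r_0=r_1$, so that
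$|C^0| \le r_0$. Then $|C^0| \le r_0$ or $|C^1| < r_0$. Moreover, $F_0$
blocks nothing, because $|F_0| \le \frac12\binom{n-1}{d-1}$. Call a
concept \emph{critical} if it is blocked by $F_*$. Each $C^b$ contains at
most one critical concept.

At most $|C^1|+1$ concepts in $C^0$ are critical or have a twin. Hence we
can choose $K \seq C^0$ of size $\min\{|C^0|,r_0\}$ that contains all of
them. Let $L \seq C^1$ be as large as possible subject to $|L| \le r_1$
and to no member being blocked by $F_1$. A critical concept in $C^1$ is
not blocked by $F_1$, since $F$ would block it otherwise. If there is
such a concept, then $r_1 \ge 1$ by the claim, and we choose $L$ so as to
include it. Thus $F_*$ blocks no member of $D = C \sm (K \cup L)$.

We check that $|D|+|F_*| \le \Phi_d(n-1)$. If $|K|=r_0$ or $|L|=r_1$,
this follows from~(\ref{eq:one}). Otherwise $K=C^0$, $r_1 \ge 1$, and all
members of $D$ are blocked by $F_1$. The claim then yields
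$|D|+|F_*| \le 1+\binom{n-1}{d} \le \Phi_d(n-1)$.

The induction hypothesis now applies to $(K,F_0)$ and $(L,F_1)$ with
sample size $d-1$, and to $(D,F_*)$ with sample size $d$.
Lemma~\ref{lem:gluing} again produces a matching that avoids $F$.
\end{description}
The two cases are exhaustive, so the induction is complete.
\end{proof}

\noindent
For $F = \emptyset$ and $d = \GMN'(C)$, we obtain the second new
inequality.

\begin{corollary} \label{cor:std}
Every concept class $C$ satisfies $\STD(C) \le \GMN'(C)$.
\end{corollary}

\section{Additivity Reconsidered} \label{sec:additivity}

The \emph{free combination} of two classes over disjoint domains is
$C_1 \sqcup C_2 = \{c_1 \cup c_2 : c_1 \in C_1, c_2 \in C_2\}$. A
parameter $Y$ is \emph{sub-additive} if
$Y(C_1 \sqcup C_2) \le Y(C_1)+Y(C_2)$ always holds. Both neighbors of
$\GMN$ in Fig.~\ref{fig:hierarchy} are sub-additive~\cite{ST2025}.
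Nevertheless, $\GMN$ itself is not.

\begin{theorem} \label{th:additivity}
For arbitrarily large $r$, there are concept classes $C_1$ and $C_2$ with
\[
\GMN(C_1 \sqcup C_2) \ge \GMN(C_1)+\GMN(C_2)+r \enspace .
\]
\end{theorem}

The class $C_2$ will consist of layers, each of which can raise the cost
of a greedy matching by at most one. We color the concepts in each layer
by the concepts of $C_1$. In the free combination, each layer can then be
used twice: first through the pairs whose $C_1$-part equals the color,
and then through the other pairs.

\begin{proof}
Let $g$ be a sufficiently large power of $2$. Asymptotic notation refers
to $g \to \infty$. Set
\[
m = 9g\log g\ ,\quad \lambda = \frac{g^9}{4}\ ,\quad
w = \left\lfloor\frac{g^{10}}{5m}\right\rfloor ,\quad
r = \left\lfloor\frac{g}{8\ln\lambda}\right\rfloor ,\quad k = 3r
\enspace .
\]
Then $r \to \infty$, $m$ is even, and
\begin{equation} \label{eq:parameters}
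\lambda^g = 2^m4^{-g}\ ,\quad \lambda^r = e^{g/8+o(g)}\ ,\quad
mw \le 0.8g\lambda\ ,\quad km \le g^2 \enspace .
\end{equation}
The domain $X_1$ of $C_1$ consists of $m$ \emph{cells} of $w$ instances
each. The concepts in $C_1$ are the functions that are constant on every
cell. We identify them with the vectors $u \in \{0,1\}^m$.

\begin{description}
\item[Claim 1:] $\GMN(C_1) \le g+1$.
\item[Proof of Claim 1:] We count occupied samples size by size,
following~\cite{FGHHT2024}. Let $W = \binom{m}{g}w^g$ be the number of
$g$-subsets of $X_1$ that meet $g$ distinct cells. Stirling's formula
gives $W^{1/g} = (e/5+o(1))g^9$. Since $e/5 > 2^{-0.9}$ and
$g^{9g} = 2^m$, we get $W \ge 2^{m-0.9g}$.

Suppose that a greedy matching gives some concept a sample of size
greater than $g+1$. Then the set $A$ of concepts with a sample of size
$g+1$ satisfies $|A| \ge \binom{mw}{g+1} \ge \binom{mw}{g} \ge W$. All
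samples in $R_g(A)$ are occupied, so $|R_g(A)| \le 2^m$. On the other
hand, Shearer's inequality~\cite{CGFS1986} states that the projections
of a set $A \seq \{0,1\}^m$ to the $g$-subsets of $[m]$ have sizes whose
geometric mean is at least $|A|^{g/m}$. The arithmetic mean is no
smaller. As $m > 9g$, we reach the contradiction
\[
|R_g(A)| \ge W|A|^{g/m} \ge 2^{(m-0.9g)(1+g/m)} > 2^m \enspace .
\]
\end{description}

We turn to $C_2$. Set $\rho = g^6$ and $\ell = 2\log g$. For each
$(i,j,\sigma) \in [k]\times[m]\times\{0,1\}$, take a \emph{bundle} of
$\rho$ \emph{blocks}, each consisting of $(\lambda+1)\ell$ new instances.
There are $\beta = 2km\rho$ blocks in total. Let $V$ be their union, and
set
\[
d = \beta\ell\ ,\quad N = |V| = (\lambda+1)d\ ,\quad
t = \left\lfloor\log\binom{N}{d}\right\rfloor-1 \enspace .
\]
Since $t \le d\log N = O(g^8\log^2 g)$, we have $t \le \lambda$.

For $0 \le i \le k$, a \emph{pattern of depth $i$} selects, for each
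$(i',j) \in [i]\times[m]$, one of the $2\rho$ blocks in the bundles
$(i',j,0)$ and $(i',j,1)$. We view it as the function on $V$ that equals
$1$ exactly on the selected blocks. There are $z_i = (2\rho)^{im}$
patterns of depth $i$. For $i \ge 1$, the \emph{color} of such a pattern
is the vector $v \in \{0,1\}^m$ for which the block selected for $(i,j)$
lies in the bundle $(i,j,v_j)$. Let $T$ be a set of $t$ further
instances. The class $C_2$ consists of all functions on $V \cup T$ whose
restriction to $V$ is a pattern.

\begin{description}
\item[Claim 2:] $\GMN(C_2) \le d+k$.
\item[Proof of Claim 2:] Let $M$ be greedy. We show by downward
induction on $i$ that a concept $c$ whose pattern has depth $i$ satisfies
$|M(c)| \le s$, where $s = d+k-i$. A random $s$-subset of $V$ misses a
given block with probability at most
$(1-1/\beta)^s \le e^{-\ell} \le 1/(2g^2)$. The pattern of $c$ selects at
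most $g^2$ blocks. Hence at least
$\frac12\binom{N}{s} \ge \frac12\binom{N}{d} \ge 2^t$ samples of size $s$
are consistent with $c$ and meet all selected blocks. A concept that is
consistent with such a sample has the same pattern as $c$ or a deeper
one. By induction, concepts with deeper patterns receive samples of size
less than $s$. Only $2^t-1$ other concepts share the pattern of $c$. So
one of these samples is not assigned to any other concept, and
$|M(c)| \le s$ because $M$ is greedy.
\end{description}

Set $C = C_1 \sqcup C_2$ and $J = d+g+4r$. Since $J+1 = (g+1)+(d+k)+r$,
it remains to show that $\GMN(C) > J$.

Let $A_i \seq C$ consist of the concepts whose pattern has depth $i$. For
$i \ge 1$, let $B_i$ and $H_i$ consist of the concepts in $A_i$ whose
$C_1$-part has Hamming distance $0$ and $m/2$, respectively, from the
color of their pattern. Then
\begin{equation} \label{eq:sizes}
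|A_i| = 2^{t+m}z_i\ ,\quad |B_i| = 2^tz_i = 2^{t+m}\rho^mz_{i-1}\ ,\quad
|H_i| \ge \frac{2^{t+m}z_i}{m+1} \enspace .
\end{equation}
Call a sample \emph{long} if it has more than $m/2$ examples in $X_1$,
and \emph{crowded} if its support meets every block of some bundle.
Table~\ref{table:families} lists families of samples, each with a target
set of concepts. In rows 1--3, there is one family for each value of $i$.

\begin{table}[hbt]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||l|c|c|c|}
\hline
& samples of size at most $J$ that are & range & target & load \\
\hline\hline
1 & $A_i$-realizable and not crowded & $0 \le i < k$ & $B_{i+1}$ &
$e^{0.72g}\rho^{-m}$ \\
\hline
2 & $B_i$-realizable and not long & $1 \le i \le k$ & $H_i$ &
$(m+1)e^{-0.08g}$ \\
\hline
3 & $A_i$-realizable, and crowded or long & $0 \le i \le k$ & $A_i$ &
$2e^{-0.88g}$ \\
\hline
4 & $A_k$-realizable, of size at most $J-2k$ & $i=k$ & $A_k$ &
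$e^{0.72g}\lambda^{-2k}$ \\
\hline
\end{tabular}
\caption{The families of samples and their targets.}
\label{table:families}
\end{center}
\end{table}

\begin{description}
\item[Claim 3:] The size of each family, divided by the size of its
target, is at most the load stated in Table~\ref{table:families}.
\item[Proof of Claim 3:] Give a sample $S$ the weight $\lambda^{-|S|}$.
A family of samples of size at most $s$ has at most $\lambda^s$ times its
total weight many members. The samples over $V \cup T$ whose $V$-part is
consistent with a fixed pattern have total weight
\[
Q = (1+1/\lambda)^N(1+2/\lambda)^t \enspace .
\]
Since $N = (\lambda+1)d$, the largest term in the binomial expansion of
$(1+1/\lambda)^N$ is $\binom{N}{d}\lambda^{-d}$. Together with
$t \le \lambda$, this gives $\lambda^dQ \le 4e^2(N+1)2^t$. By
(\ref{eq:parameters}) and $\ln 4 > 1.386$,
\begin{equation} \label{eq:Q}
\lambda^JQ \le 2^{t+m}4^{-g}e^{g/2+o(g)} \le 2^{t+m}e^{-0.88g} \enspace .
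\end{equation}
The fraction of $Q$ that comes from crowded samples is at most
\[
2km\left(1-(1+1/\lambda)^{-(\lambda+1)\ell}\right)^\rho \le
2g^2(1-g^{-4})^\rho \le 2g^2e^{-g^2} \enspace .
\]
Next consider samples over $X_1$. All of them together have weight
$(1+2/\lambda)^{mw} \le e^{1.6g}$. Those consistent with a fixed $u$ have
weight $(1+1/\lambda)^{mw} \le e^{0.8g}$. The long ones have weight at
most $2^{-m/2}(1+4/\lambda)^{mw} \le 2^{-m/2}e^{3.2g} \le 1$.

Now sum over the $z_i$ patterns. A family in row 1 or 4 has weight at
most $z_iQe^{1.6g}$. A family in row 2 has weight at most
$z_iQe^{0.8g}$, because within $B_i$ the pattern determines $u$. A family
in row 3 has weight at most $z_iQ(2g^2e^{1.6g-g^2}+1) \le 2z_iQ$. The
claim follows from~(\ref{eq:sizes}) and~(\ref{eq:Q}).

\item[Claim 4:] Each sample in a family is consistent with a concept in
the target. If each sample in the family spreads one unit of mass evenly
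over these concepts, then all concepts in the target receive the same
mass.
\item[Proof of Claim 4:] The first assertion is clear in rows 3 and 4.
In row 1, take a consistent concept in $A_i$, with $C_1$-part $u$. For
each $j$, select in addition a block of the bundle $(i+1,j,u_j)$ that the
sample misses. This gives a consistent concept in $B_{i+1}$. In row 2,
take a consistent concept in $B_i$ and flip $m/2$ cells that the sample
misses. This gives a consistent concept in $H_i$.

For the second assertion, let $\Gamma$ be the group generated by the
following operations on concepts and samples:
\begin{itemize}
\item[(a)] flip the label of an instance in $T$;
\item[(b)] permute the blocks of a bundle;
\item[(c)] permute the index $j \in [m]$ simultaneously in the cells and
the bundles;
\item[(d)] flip all labels in cell $j$;
\item[(e)] exchange the bundles $(i,j,0)$ and $(i,j,1)$.
\end{itemize}
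These operations preserve consistency and size, as well as being long and
being crowded. Each $A_i$ is an orbit of $\Gamma$. For fixed $i \ge 1$,
let $\Gamma_i$ be generated in the same way, except that (d) for $j$ and
(e) for $(i,j)$ are always performed together. The orbits of $\Gamma_i$
in $A_i$ are given by the Hamming distance between the $C_1$-part and the
color. In particular, $B_i$ and $H_i$ are orbits. So each family is
invariant under a group of which its target is an orbit: $\Gamma_{i+1}$
in row 1, $\Gamma_i$ in row 2, and $\Gamma$ in rows 3 and 4. The mass
received is constant on this orbit.
\end{description}

All four loads tend to $0$. For row 4, this holds because
$\lambda^{-2k} = e^{-0.75g+o(g)}$. Each concept belongs to the targets of
at most four families. By Claims~3 and~4, it receives a total mass of at
most $1/2$ from all families together.

Finally, set
\[
F = \bigcup_{i=0}^{k}R_{<J-2i+1}(A_i)\ \cup\
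\bigcup_{i=1}^{k}R_{<J-2i+2}(B_i) \enspace .
\]
For each $S \in F$, fix a term of this union that contains it, and choose
a family as follows.
\begin{itemize}
\item If $S$ is $A_i$-realizable with $i<k$ and $|S| \le J-2i$, use row 1
or row 3, whichever applies. The target is $B_{i+1}$ or $A_i$. For either
target, $F$ contains all realizable samples of size at most $J-2i-1$.
\item If $S$ is $B_i$-realizable and $|S| \le J-2i+1$, use row 3 if $S$
is long and row 2 otherwise. The target is contained in $A_i$, and $F$
contains all $A_i$-realizable samples of size at most $J-2i$.
\item If $S$ is $A_k$-realizable and $|S| \le J-2k$, use row 4.
\end{itemize}
In every case, $S$ sends its unit of mass to admissible partners only.
Fix $c_0 \in A_0$. By Remark~\ref{rem:hall}, every non-empty
$F' \seq F$ has at least $2|F'|$ admissible partners, and hence at least
$|F'|$ of them in $C \sm \{c_0\}$. Hall's theorem provides distinct
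admissible partners in $C \sm \{c_0\}$. Since $F$ contains all samples of
size at most $J$ that are consistent with $c_0$, Remark~\ref{rem:greedy}
yields $\GMN(C) > J$.
\end{proof}

\section{A Complete Picture of the Hierarchy} \label{sec:complete}

Two pairs of parameters are not joined by a directed path in
Fig.~\ref{fig:hierarchy}. The following examples show that both are
incomparable. We write concepts and samples as strings, with $*$ marking
an instance outside the support.

\begin{example} \label{ex:first}
Let $C = \{0,1\}^3 \sm \{111\}$. Give $000$ the empty sample, and give
every other concept the one example that carries its minority label. This
is a matching of cost $1$. An antichain of samples of size at most $1$
has at most six members. Thus $\SMN(C) < \AMN'(C)$.
\end{example}

\begin{example}[\cite{ST2025}]
Let $C$ consist of the $16$ concepts in $\{0,1\}^4\times\{0\}^5$ and the
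all-ones concept. All $18$ samples of size $1$ are realizable, so
$\AMN'(C) \le 1$. The first $16$ concepts realize only $14$ samples of
size at most $1$. Thus $\AMN'(C) < \SMN(C)$.
\end{example}

\begin{example}
Let $C = \{0,1\}^3$. No example can be deleted from a full sample, so
$\STD(C)=3$, as noted in~\cite{MSSZ2022}. Suppose that a greedy matching
gives a sample of size $3$ to some concept, say to $000$. The three
samples of size $2$ consistent with $000$ must then be assigned to $100$,
$010$ and $001$. These concepts realize all seven samples of size at most
$1$, which would require seven further concepts. Thus
$\GMN(C) < \STD(C)$.
\end{example}

\begin{example} \label{ex:last}
Let $C$ consist of the five concepts in the first column below.
\begin{center}
\upshape\ttfamily
\begin{tabular}{cccccc|c}
$M_0$ & $M_1$ & $M_2$ & $M_3$ & $M_4$ & $M_5$ & $M$ \\
\hline
000 & 000 & 00* & 00* & 00* & 0** & 00* \\
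100 & 10* & 10* & 10* & 10* & 1** & *0* \\
010 & 010 & 010 & 0*0 & **0 & **0 & **0 \\
001 & 0*1 & 0*1 & 0*1 & **1 & **1 & 0** \\
110 & 11* & 11* & 11* & *1* & *1* & ***
\end{tabular}
\end{center}
The columns $M_0,\ldots,M_5$ form a subset teaching sequence that ends at
cost $1$, while $M$ is a greedy matching of cost $2$. Thus
$\STD(C) < \GMN(C)$.
\end{example}

\begin{theorem} \label{th:complete}
Let $Y$ and $Z$ be two distinct parameters in Fig.~\ref{fig:hierarchy}.
Then $Y(C) \le Z(C)$ holds for every concept class $C$ if and only if the
figure contains a directed path from $Y$ to $Z$.
\end{theorem}

\begin{proof}
The inequalities along the arcs hold by Remark~\ref{rem:known},
Theorem~\ref{th:amn-gmn} and Corollary~\ref{cor:std}. By
Examples~\ref{ex:first}--\ref{ex:last}, $\SMN$ is incomparable with
$\AMN'$, and $\GMN$ is incomparable with $\STD$. A common lower or upper
bound of two incomparable parameters cannot coincide with either of them.
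Hence each of the eight arcs incident with these four parameters is
strict for some class. The remaining arc is strict for some class by
Remark~\ref{rem:known}. If there is no path from $Y$ to $Z$, then either
$Y$ and $Z$ form one of the two incomparable pairs, or there is a path
from $Z$ to $Y$. In both cases, some class satisfies $Z(C) < Y(C)$.
\end{proof}

\paragraph{Open Problem.}
The classes in Theorem~\ref{th:additivity} satisfy
$\GMN(C_1)+\GMN(C_2) = O(g^8\log g)$ and $r = \Theta(g/\log g)$. The
excess is therefore at least the ninth root of the sum. We have not
optimized this exponent, and we do not know its best possible value.

\end{document}
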